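\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\guess}{\operatorname{guess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Error Floor of Weight Quantization:\\ Worker Feedback Halves the Bit-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how small the error floor of weight quantization can be in the parameter-server model. Each worker draws a fresh sample, receives a total of $R$ bits per weight over $r$ round trips, and keeps nothing afterwards. The losses are Lipschitz, weakly convex, and $L$-smooth, where $L=\infty$ is allowed. In high dimension, the best floor over all protocols with polynomially many samples and uplink bits is
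\[
4^{-R}\,\min\{L,2^R\}^{2^{1-r}},
\]
up to a factor polynomial in $R$ for each fixed $r$. Thus every extra round trip takes the square root of the smoothness constant. For nonsmooth losses, error $\varepsilon$ takes $(c_r+o(1))\log_2(1/\varepsilon)$ bits per weight, where $c_r=1,\frac23,\frac47,\frac8{15},\dots$, and the coefficient for unlimited interaction is $\frac12$. In particular, broadcasting rounded weights is optimal for one round trip but uses twice as many bits as interaction needs.
\end{abstract}

\section{Introduction}

In the parameter-server model, a server sends the current weights to the workers, and the workers answer with updates computed from their data. Edge devices have little bandwidth and storage, so both messages are often quantized. Chen, Shen, Huang, and Liu \cite{chen} analyzed Adam with both kinds of quantization and found that they behave differently. Error feedback removes the bias of gradient quantization. Weight quantization with error $\delta_x$ leaves a term proportional to $\delta_x$ in their bound, however long the training runs.

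This raises a question about the architecture itself. If a worker can receive only $R$ bits per weight, what accuracy can \emph{any} training method reach? The server need not send a rounded model, and the worker need not return a gradient. We answer the question for workers that have no memory between samples. The answer depends on whether the worker may speak before the download is finished. Our method has three components.

{\bf Worker-chosen grids.} After a coarse view of the weights, the worker knows in which directions its loss bends sharply. It asks the server to round the weights again, on a grid that is fine in those directions.

{\bf Prediction.} Finer grids appear to cost more bits. However, a Lipschitz convex function can bend sharply only on a set of small volume. Wherever it needs a fine grid, the worker can therefore predict the weights well, and a short hash identifies the grid point.

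{\bf Repetition.} With resolution $\delta=2^{-R}$, one such exchange improves the accuracy of a subgradient from $\epsilon$ to about $\delta\sqrt\epsilon$. All exchanges together cost about as much as one quantized model.

Our contributions are as follows.
\begin{itemize}
\item We give a protocol with $r$ round trips whose floor is $\delta^2\min\{L,1/\delta\}^{2^{1-r}}$ up to logarithms, for convex and for weakly convex stochastic problems. For nonsmooth losses the floors are $\delta,\delta^{3/2},\delta^{7/4},\dots$
\item We prove a matching lower bound for every $r$, and a lower bound of order $\delta^2$ for unlimited interaction. They allow arbitrary encoders, unlimited computation, and exponentially many samples and uplink bits.
\item We show that a worker whose convex loss stays the same between iterations reaches $\delta^2$ by a simple proximal form of error feedback.
\end{itemize}

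\section{Related Works}

We group the related works into quantized training and the tools behind our proofs.

\subsection{Distributed Quantized Algorithms}

Error floors for gradients evaluated at quantized weights were derived in \cite{li,hou,khaled} for convex problems and in \cite{chen} for nonconvex Adam. For smooth losses, recent analyses give floors quadratic in the rounding error, with matching examples \cite{eco,xu}. These results concern particular update rules or outputs confined to a grid. They do not limit what other messages of the same length could achieve. Table \ref{tab} gives a comparison.

Lower bounds for general encoders are known for the total communication \cite{tl} and for the bits spent on each gradient \cite{mt}. Dagan and Feldman \cite{df} proved that learning with short replies and no adaptive downlink can need exponentially many samples. Gopalan et al.\ \cite{gopalan} showed that two-way communication helps to estimate expectations. To our knowledge, the trade-off between weight precision, round trips, and optimization error has not been determined in the literature.

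\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Work & losses & scope & floor\\ \hline
Li et al.\ \cite{li} & convex & specific algorithms & $O(\delta)$\\
Chen et al.\ \cite{chen} & smooth nonconvex & specific algorithms & $O(\delta)$\\
Nikdan et al.\ \cite{eco} & smooth nonconvex & specific algorithms & $O(L^2\delta^2)$\\
This paper & weakly convex, $L\le\infty$ & all $r$-trip protocols & $\tilde\Theta\big(\delta^2\min\{L,1/\delta\}^{2^{1-r}}\big)$\\ \hline
\end{tabular}
\caption{Floors at weight resolution $\delta$, each in the error criterion of its paper.}
\label{tab}
\end{table}

\subsection{Convex Geometry and Communication Complexity}

The exponent $\frac12$ is the one in the approximation of convex bodies by polytopes \cite{dudley}. Our local norms play the role of Macbeath regions. Arya, da Fonseca, and Mount used a hierarchy of such regions for polytope membership \cite{afm1} and counted them through polar volumes \cite{afm2}. Those works are the closest to our upper bound. They control storage and covering numbers, whereas we must control the total information revealed at all scales, using short descriptions of the regions. Integrating the Hessian determinant of a log-Laplace transform is an idea of Klartag \cite{klartag}. Hashing against the receiver's prediction comes from \cite{sw,br}.

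Our lower bound embeds pointer chasing \cite{nw} in a convex loss, in the asymmetric model of \cite{mnsw}. It also uses the energy method for random projections \cite{kaufman} and a greedy decomposition similar to that of \cite{goos}.

\section{Main Results}

Let $\B$ be the Euclidean unit ball of $\R^d$. We consider the stochastic problem
\[
f^*=\min_{x\in\B} f(x),\qquad f(x)=\E_{\xi\sim\PP}[f(x,\xi)],
\]
where $\PP$ is unknown. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex.

\begin{assumption}\label{a1}
Each $f(\cdot,\xi):\R^d\to\R$ is $1$-Lipschitz and $1$-weakly convex. Its gradient is $L$-Lipschitz, where $L\in[1,\infty]$ and $L=\infty$ imposes no differentiability.
\end{assumption}

As in \cite{dd}, we measure stationarity by $\|\nabla\phi\|^2$, where $\phi(x)=\min_{z\in\B}\{f(z)+\|z-x\|^2\}$. If $\hat x$ is the minimizer, then $\nabla\phi(x)=2(x-\hat x)$. The minimized function is $1$-strongly convex, so for $x\in\B$,
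\begin{equation}\label{measures}
\tfrac18\|\nabla\phi(x)\|^2\le f(x)-\phi(x)\le f(x)-f^*.
\end{equation}

\begin{assumption}\label{a2}
A protocol consists of $n$ sessions, which may be interleaved. In each session a worker draws a fresh $\xi\sim\PP$ and knows $f(\cdot,\xi)$. A session has $r$ round trips, each made of a server message and a reply. In total, the server sends at most $Rd$ bits and the worker sends at most $b$ bits in the session. A shared random seed, independent of the data, fixes the message lengths. Workers keep nothing between sessions. At the end, the server outputs any point $x_{\rm out}\in\B$.
\end{assumption}

Computation and server memory are unlimited. Throughout, $R\ge2$ is an integer and
\[
\delta=2^{-R},\qquad \kappa=\min\{L,1/\delta\}.
\]
We write $c,C$ for positive absolute constants and $C_r$ for constants depending only on $r$. Their values may change between occurrences.

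\subsection{Upper Bound Analysis}

Algorithms \ref{server} and \ref{worker} give the two sides of the protocol. The worker computes the matrices $T_k$ for $k\ge2$ and the code-length functions $\ell_k$ from its own loss. These, and the fixed multiple $T_1$ of the identity, are defined in Section \ref{sec:upper}. The server does not know how to divide its bits among the trips, so the division is drawn at random from
\[
\Pi=\Big\{l\in\mathbb Z_{\ge0}^r:\ \sum\nolimits_k(l_k+1)\le R\Big\},\qquad |\Pi|=\tbinom Rr\le\min\{R^r,2^R\}.
\]

\begin{algorithm}[h]
\caption{The Parameter Server}\label{server}
{\bf Parameters:} $x_1=0$ and $\alpha=1/(|\Pi|\sqrt n)$. For each session, the seed independently supplies a uniform $l\in\Pi$, uniform dithers $U_k\in[-\frac12,\frac12]^d$, and random functions $\mathrm{hash}_k:\mathbb Z^d\to\{0,1\}^{(l_k+1)d}$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,n$}
\FOR{$k=1,\dots,r$}
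\STATE Send $\mathrm{hash}_k(I_k)$, where $I_k=\mathrm{round}(T_k^{-1}x_t-U_k)$, and receive the reply;
\ENDFOR
\STATE Set $g_t=|\Pi|\,g$ if the worker returned $g$, and $g_t=0$ if it aborted;
\STATE $x_{t+1}=\mathrm{proj}_{\B}(x_t-\alpha g_t)$;
\ENDFOR
\STATE {\bf Output} $x_\tau$, with $\tau$ uniform in $\{1,\dots,n\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{The Worker in One Session}\label{worker}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,r$}
\STATE Find $I\in\mathbb Z^d$ with the received hash such that $y_k=T_k(I+U_k)$ has $\ell_k(y_k)=l_k$. Abort the session if there is none;
\STATE If $k<r$, reply with $T_{k+1}$, computed from $y_k$;
\ENDFOR
\STATE Reply with a subgradient $g$ of $f(\cdot,\xi)$ at $y_r$, rounded inside $\B$ to accuracy $\delta^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T1}
Let $r\ge1$ and $d\ge4R$. There is a protocol satisfying Assumption \ref{a2} with $b\le Crd^2(R+\log d)$ such that, under Assumption \ref{a1},
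\[
\E\|\nabla\phi(x_{\rm out})\|^2\le R^{Cr}\Big(\delta^2\kappa^{2^{1-r}}+\frac1{\sqrt n}\Big).
\]
If the losses are convex, the same bound holds for $\E f(x_{\rm out})-f^*$.
\end{theorem}

\subsection{Lower Bound Analysis}

The floor in Theorem \ref{T1} is optimal for every $r$, up to a power of $R$.

\begin{theorem}\label{T2}
For every $r\ge1$ there is $C_r$ such that the following holds whenever $\log_2(n+b+d)\le d/R^{C_r}$. For every protocol satisfying Assumption \ref{a2}, some distribution of convex losses satisfying Assumption \ref{a1} gives
\[
\E\|\nabla\phi(x_{\rm out})\|^2\ge R^{-C_r}\,\delta^2\kappa^{2^{1-r}}.
\]
\end{theorem}

\begin{theorem}\label{T3}
Let $d\ge CR$ and $\log_2(n+b+d)\le d/C$. For every protocol satisfying Assumption \ref{a2} with any number of round trips, some distribution of convex losses satisfying Assumption \ref{a1} with $L=1$ gives $\E\|\nabla\phi(x_{\rm out})\|^2\ge c\delta^2$.
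\end{theorem}

By \eqref{measures}, both lower bounds also apply to the excess risk, up to a factor of $8$.

Let $R_r(\varepsilon)$ be the least $R$ with which error $\varepsilon$ can be guaranteed for all large $d$, with $n$ and $b$ polynomial in $d$. The error may be stationarity, or excess risk for convex losses. We write $r=\infty$ for unlimited interaction.

\begin{corollary}\label{C1}
For $L=\infty$ and $\varepsilon\to0$,
\[
R_r(\varepsilon)=\frac{\log_2(1/\varepsilon)}{2-2^{1-r}}+O_r\big(\log\log\tfrac1\varepsilon\big),\qquad
R_\infty(\varepsilon)=\frac{\log_2(1/\varepsilon)}2+O\big((\log\log\tfrac1\varepsilon)^2\big).
\]
\end{corollary}

\begin{remark}
Suppose that each worker keeps $S$ bits between its sessions, such as quantized moments or an error buffer. The server could store these bits and return them in its first message. Hence Theorems \ref{T2} and \ref{T3} apply with $R+\lceil S/d\rceil$ and $b+S$. They do not apply to unlimited real-valued registers, such as the idealized ones in \cite{chen}, because such registers can hold the model.
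\end{remark}

If a worker's loss stays the same across iterations, the interaction can be spread over those iterations. The worker then needs no optimizer state and returns one real vector each time. The scheme below is an inexact proximal method in the spirit of \cite{ss}, and it accepts any weight quantizer of the kind assumed in \cite{chen}.

\begin{proposition}\label{P1}
Let $h$ be convex and $1$-Lipschitz, let $x\in\B$, and let $\|Q_x(v)-v\|\le\delta_x$ on $2\B$. Starting from $e_1=0$, the server sends $v_t=Q_x(x+e_t)$, the worker returns $y_t=\arg\min_y\{h(y)+\frac12\|y-v_t\|^2\}$, and the server sets $e_{t+1}=\mathrm{proj}_{\B}(e_t+x-y_t)$. Then $\bar g=\frac1T\sum_{t\le T}(v_t-y_t)$ satisfies
\[
h(z)\ge h(x)+\ip{\bar g}{z-x}-\frac1{2T}-\frac{\delta_x^2}2\qquad\text{for all }z.
\]
\end{proposition}

\section{Proof Details}

We write $V_d=\vol(\B)$ and use the bound $V_d\le(2\pi e/d)^{d/2}$.

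\subsection{Proof of Theorem \ref{T1}}\label{sec:upper}

We use four classical facts about a norm $|\cdot|$ on $\R^d$ with unit ball $N$ and polar body $N^\circ$. Here $Z$ is a standard Gaussian vector and $w(N)=\E\max_{v\in N}\ip vZ$.
\begin{itemize}
\item[(F1)] $\vol(N)\vol(N^\circ)\ge c^dV_d^2$ (Bourgain--Milman \cite{bm}).
\item[(F2)] If $a\|v\|\le|v|\le a'\|v\|$ for all $v$, then some invertible $T$ satisfies $\E|TZ|\cdot w(T^{-1}N)\le Cd\log(1+a'/a)$ (Figiel--Tomczak-Jaegermann and Pisier \cite[Chapters 2--3]{pisier}).
\item[(F3)] $w(N)\ge cd\vol(N)^{1/d}$ (Urysohn \cite[Chapter 1]{pisier}).
\item[(F4)] If $W$ is log-concave and $\PP(|W|\le a)\ge\frac23$, then $\PP(|W|>ta)\le2^{-t/2}$ for $t\ge1$ (Borell \cite{borell}).
\end{itemize}

\begin{notation}
Fix $\xi$ and let $F=f(\cdot,\xi)+\|\cdot\|^2$, which is $1$-strongly convex. With $F^*$ its conjugate, put
\[
D_x(u)=F(x)+F^*(u)-\ip xu,\qquad \partial_\epsilon F(x)=\{u:D_x(u)\le\epsilon\},
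\]
and let $\|v\|_{x,\epsilon}=\max\{\ip{u-u'}v:u,u'\in\partial_\epsilon F(x)\}$.
\end{notation}

\begin{lemma}\label{stable}
Let $0<\epsilon\le1$. Then $\partial_\epsilon F(x)\subset2x+3\B$, and
\[
\sqrt\epsilon\,\|v\|\le\|v\|_{x,\epsilon}\le6\min\{1,\sqrt{L\epsilon}\}\|v\|.
\]
If $\|y-x\|_{x,\epsilon}\le\epsilon/4$, then $\partial F(y)\subset\partial_\epsilon F(x)$, and the norms $\|\cdot\|_{x,\epsilon}$ and $\|\cdot\|_{y,\epsilon}$ agree within a factor of $2$.
\end{lemma}
\begin{proof}
Fix $u_0\in\partial F(x)$. We have $D_x(u)=\sup_v\{\ip uv-F(x+v)+F(x)\}$. Strong convexity, the Lipschitz bound, and (for $L<\infty$) smoothness give, respectively,
\[
D_x(u)\le\tfrac12\|u-u_0\|^2,\qquad D_x(u)\ge\tfrac14(\|u-2x\|-1)_+^2,\qquad D_x(u)\ge\tfrac1{6L}\|u-u_0\|^2.
\]
The first two claims follow.

Since $D_x$ is convex and vanishes at $u_0$, we have $\partial_{t\epsilon}F(x)-u_0\subset t(\partial_\epsilon F(x)-u_0)$ for $t\ge1$. If $\|y-x\|_{x,\epsilon}\le\epsilon/2$, this gives
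\[
D_y(u)\ge D_y(u)-D_y(u_0)=D_x(u)-\ip{u-u_0}{y-x}\ge D_x(u)-\tfrac12\max\{\epsilon,D_x(u)\}.
\]
Hence $D_x(u)\le\max\{\epsilon,2D_y(u)\}$. Therefore $\partial F(y)\subset\partial_\epsilon F(x)$ and $\|\cdot\|_{y,\epsilon}\le\|\cdot\|_{x,2\epsilon}\le2\|\cdot\|_{x,\epsilon}$. Under the hypothesis of the lemma, this yields $\|x-y\|_{y,\epsilon}\le\epsilon/2$, so we may also exchange $x$ and $y$.
\end{proof}

Let $\eta=R^{C_0r}\delta$, where $C_0$ is a large absolute constant. If $\eta>1$, the output $0$ satisfies the theorem. We therefore assume $\eta\le1$, which implies $r\le R$.

\begin{notation}
Put $\epsilon_1=\min\{\eta,L\eta^2\}$ and $\epsilon_k=\eta\sqrt{\epsilon_{k-1}}$. This sequence is nonincreasing, and $\eta^2\le\epsilon_r\le\eta^2\kappa^{2^{1-r}}$. Define
\[
|v|_{x,1}=6\|v\|/\eta,\qquad |v|_{x,k}=\|v\|_{x,\epsilon_{k-1}}/\epsilon_k\quad(k\ge2).
\]
Let $N_k(x)$ be the unit ball of $|\cdot|_{x,k}$, and let $N(x)=\bigcap_{k\le r}N_k(x)$.
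\end{notation}

By Lemma \ref{stable} and monotonicity in $\epsilon$, for every $k$,
\begin{equation}\label{compare}
\|v\|/\eta\le|v|_{x,k}\le6\|v\|/\eta^2,\qquad \|v\|_{x,\epsilon_k}\le\epsilon_k|v|_{x,k}.
\end{equation}
Consequently,
\begin{equation}\label{step}
|y-x|_{x,k}\le\tfrac14\ \Longrightarrow\ \partial F(y)\subset\partial_{\epsilon_k}F(x)\ \text{ and }\ \tfrac12N_{k+1}(x)\subset N_{k+1}(y)\subset2N_{k+1}(x).
\end{equation}
The next lemma says that all $r$ scales together distinguish about as many cells as one Euclidean grid of resolution $\eta$.

\begin{lemma}\label{volume}
$J:=\int_{2\B}\vol(N(x))^{-1}dx\le(C^r/\eta)^d$.
\end{lemma}
\begin{proof}
For $k\ge2$, put $\epsilon=\epsilon_{k-1}$ and
\[
\Psi_k(x)=\frac\epsilon d\log\int\exp\Big(\frac d\epsilon\big(\ip xu-F^*(u)\big)\Big)du.
\]
Let $\mu$ be the probability measure with density proportional to $e^{-dD_x/\epsilon}$. Then $\bar u=\nabla\Psi_k(x)$ is its mean, and $H_k=\nabla^2\Psi_k(x)=(d/\epsilon)\operatorname{Cov}(\mu)$ is positive definite. Convexity and integration by parts give $\E_\mu D_x\le\E_\mu\ip{\nabla D_x(u)}{u-u_0}=\epsilon$. Thus $\bar u\in\partial_\epsilon F(x)$, and $\|\nabla\Psi_k\|\le7$ on $2\B$.

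By Markov's inequality, each of the sets $S=\partial_{4\epsilon}F(x)$ and $\bar u+2\sqrt\epsilon H_k^{1/2}\B$ has measure at least $\frac34$. Their intersection $S'$ therefore satisfies
\[
\vol(S')\ge\tfrac12\int e^{-dD_x/\epsilon}\ge\tfrac12e^{-4d}\vol(S).
\]
Take a maximal family of disjoint translates $u_i+S'$ with $u_i\in S$. They lie in $2S$, so there are at most $C^d$ of them. By maximality, the sets $u_i+S'-S'$ cover $S$. Since $N_k(x)^\circ\subset(S-S)/(\eta\sqrt\epsilon)$, the body $N_k(x)^\circ$ is covered by $C^d$ translates of $(8/\eta)H_k^{1/2}\B$. This also holds for $k=1$, with $\Psi_1=\frac12\|\cdot\|^2$.

Put $H=\sum_kH_k$. Then $N(x)^\circ\subset\sum_kN_k(x)^\circ$ is covered by $C^{rd}$ translates of $(8r/\eta)H^{1/2}\B$. By (F1),
\[
\vol(N(x))^{-1}\le(C^r/\eta)^d\,V_d^{-1}\sqrt{\det H(x)}.
\]
The map $\sum_k\nabla\Psi_k$ is injective, has Jacobian $H$, and sends $2\B$ into $7r\B$. Hence $\int_{2\B}\det H\le(7r)^dV_d$. The Cauchy--Schwarz inequality completes the proof.
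\end{proof}

\begin{lemma}\label{basis}
Let $W$ be uniform on $[-\frac12,\frac12]^d$. For every $y$ and $k$ there is a matrix $T$, specified by $Cd^2(R+\log d)$ bits, such that
\[
\PP\big(|TW|_{y,k}>\tfrac18\big)\le\delta^3,\qquad \det T\ge(CR^2)^{-d}\vol(N_k(y)).
\]
\end{lemma}
\begin{proof}
By \eqref{compare}, (F2), and (F3), some $T'$ has $\E|T'Z|_{y,k}=1$ and $|\det T'|\ge(CR)^{-d}\vol(N_k(y))$. By rotation invariance we may take $T'$ symmetric positive definite, and \eqref{compare} gives $\|T'\|\le2$.

Let $a=\eta^2/(6\sqrt d)$, and round the entries of $T'+\frac a2I$ to multiples of $a/(2d)$. The result $T''$ has the stated description length and satisfies $T'\preceq T''\preceq T'+aI$. Thus $\det T''\ge\det T'$ and $\E|T''Z|_{y,k}\le2$. The contraction principle gives $\E|T''W|_{y,k}\le2$. By Markov's inequality and (F4), $T=T''/(288R)$ works.
\end{proof}

\begin{notation}
Put $T_1=\eta I/(12\sqrt d)$. For $k\ge2$, let $T_k$ be the first matrix, in a fixed order, that satisfies Lemma \ref{basis} at $y=y_{k-1}$. The worker predicts the quantized points by the consistent probability densities
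\[
q_k(y_1,\dots,y_k)=\frac1J\int_{2\B}\frac1{\vol(N(z))}\prod_{j\le k}\frac{\mathbf 1\{y_j-z\in N_j(z)\}}{\vol(N_j(z))}\,dz,\qquad q_0=1.
\]
With the conventions $0/0=0$ and $\log_2(1/0)=\infty$, set
\[
\omega_k(y)=\frac{q_k(y_1,\dots,y_{k-1},y)}{q_{k-1}(y_1,\dots,y_{k-1})}\det T_k,\qquad
\ell_k(y)=\Big\lceil\frac1d\log_2\frac1{\omega_k(y)}\Big\rceil.
\]
\end{notation}

\begin{lemma}\label{oracle}
Let the losses be $\rho$-weakly convex, with $\rho\in\{0,1\}$. Given $x_t=x$, for all $z\in\B$,
\[
f(z)\ge f(x)+\ip{\E g_t}{z-x}-\rho\|z-x\|^2-C\epsilon_r.
\]
\end{lemma}
\begin{proof}
Fix $\xi$. Consider the ideal execution, in which the worker is always given the correct $I_k$. It does not depend on $l$ or on the hashes. Given the earlier trips, $y_k$ is uniform on $x+T_k[-\frac12,\frac12]^d$.

Call the ideal execution \emph{good} if $|y_k-x|_{x,k}\le\frac14$ and $\omega_k(y_k)<2^d$ for all $k$. The first condition always holds for $k=1$. If it holds for $k-1$, it fails for $k$ with probability at most $\delta^3$, by \eqref{step} and Lemma \ref{basis}. Also $\E\omega_k(y_k)\le1$. So the execution is good except with probability $r(\delta^3+2^{-d})\le2\delta^2$.

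\emph{Code lengths.} Suppose that the execution is good, and let $z\in x+\frac14N(x)\subset2\B$. By \eqref{step}, each norm $|\cdot|_{z,k}$ is within a factor of $2$ of $|\cdot|_{x,k}$. Hence $y_k-z\in N_k(z)$ for every $k$. Integrating over these $z$ gives
\[
q_r(y_1,\dots,y_r)\ge J^{-1}8^{-d}\prod_k\big(2^d\vol(N_k(x))\big)^{-1}.
\]
Moreover, $\det T_k\ge(CR^2)^{-d}\vol(N_k(x))$ for every $k$. By Lemma \ref{volume},
\[
\prod_k\omega_k(y_k)\ge\big(\eta/(CR^2)^r\big)^d.
\]
Thus $\sum_k(\ell_k(y_k)+1)\le\log_2(1/\eta)+r\log_2(CR^2)+2r\le R$ for large $C_0$. Each $\ell_k(y_k)$ is nonnegative, so the vector $\ell=(\ell_k(y_k))_k$ belongs to $\Pi$.

\emph{Decoding.} Averaging over the dither gives $\E\sum_I\omega_k(T_k(I+U_k))\le1$. A candidate with $\ell_k=l_k$ has weight at least $2^{-l_kd}$, so the expected number of candidates is at most $2^{l_kd}$. A wrong candidate therefore matches the hash with probability at most $2^{-d}$ per trip. If this never happens, the worker completes the session exactly when $l=\ell$, and it then follows the ideal execution.

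Let $g$ be the unrounded subgradient in the ideal execution, so $\|g\|\le1$. Given that execution, $l=\ell$ has probability $\mathbf 1\{\ell\in\Pi\}/|\Pi|$. Since $|\Pi|r2^{-d}\le\delta^2$, we obtain
\[
\big\|\E[g_t\mid\xi]-\E[g\mid\xi,\text{good}]\big\|\le C\delta^2\le C\epsilon_r.
\]

\emph{Accuracy.} In a good execution, put $y=y_r$. By \eqref{step}, $g+2y\in\partial_{\epsilon_r}F(x)$, which means that
\[
f(x,\xi)-f(y,\xi)-\ip g{x-y}+\|x-y\|^2\le\epsilon_r.
\]
Weak convexity gives $f(z,\xi)\ge f(y,\xi)+\ip g{z-y}-\rho\|z-x\|^2-\rho\|x-y\|^2$. Together these yield $f(z,\xi)\ge f(x,\xi)+\ip g{z-x}-\rho\|z-x\|^2-\epsilon_r$. Average over good executions and then over $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The bit counts follow from the definition of $\Pi$ and Lemma \ref{basis}. Following \cite{dd}, and using $\|g_t\|\le|\Pi|$,
\[
\phi(x_{t+1})\le f(\hat x_t)+\|x_{t+1}-\hat x_t\|^2\le\phi(x_t)+2\alpha\ip{g_t}{\hat x_t-x_t}+\alpha^2|\Pi|^2.
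\]
By Lemma \ref{oracle} with $\rho=1$, the inner product has conditional mean at most $\phi(x_t)-f(x_t)+C\epsilon_r$. Summing over $t$ and using $\phi(0)-f^*\le1$ gives
\[
\E[f(x_\tau)-\phi(x_\tau)]\le|\Pi|/\sqrt n+C\epsilon_r.
\]
Now apply \eqref{measures} and $\epsilon_r\le R^{2C_0r}\delta^2\kappa^{2^{1-r}}$. For convex losses, use $\rho=0$ and telescope $\|x_t-x^*\|^2$ for a minimizer $x^*$. This gives the same bound on $\E f(x_\tau)-f^*$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{notation}
Put $m=d-1$, write points as $(x,t)\in\R^m\times\R$, and let $\B^k$ be the unit ball of $\R^k$. For $s\in(0,1]$ and $\sigma=\pm1$, put $\beta_\sigma(t)=\max\{0,s^2-\frac12(t-\sigma s)^2\}$. A session transcript has at most $\bar b=Rd+b$ bits. Write $\guess(A\mid V)=\E\max_a\PP(A=a\mid V)$. All distances between laws are in total variation.
\end{notation}

We first reduce the problem to hiding one sign during one session.

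\begin{lemma}\label{reduce}
Let $r_0\ge1$, $K\ge10^3r_0^2$, $1\le\kappa_0\le L$, $\lambda=1/(K^2\kappa_0)$, and $0<\gamma\le6r_0$. Let $X\in\frac12\B^m$ be random. Given $(X,\sigma)$, let $\psi$ be a random function with the following properties.
\begin{itemize}
\item[(a)] $\psi$ is $\gamma$-Lipschitz and $r_0$-weakly convex on $\R^d$.
\item[(b)] For $\|x-X\|\le2\lambda\gamma$, we have $\psi(x,t)=\chi(x)+\beta_\sigma(t)$. Here $\chi$ is an $r_0$-weakly convex quadratic whose law given $X$ does not depend on $\sigma$.
\item[(c)] In every admissible deterministic session between a server holding $X$ and a worker holding $\psi$, the laws of $(X,\text{transcript})$ for $\sigma=\pm1$ are within $1/(2n)$.
\end{itemize}
Then every protocol has $\E\|\nabla\phi(x_{\rm out})\|^2\ge s^2/K^5$ for some distribution of convex losses satisfying Assumption \ref{a1}.
\end{lemma}
\begin{proof}
Let $\psi^\lambda(p)=\min_{p'}\{\psi(p')+\|p'-p\|^2/(2\lambda)\}$. By the standard properties of Moreau envelopes, $\psi^\lambda$ is $\gamma$-Lipschitz, $2r_0$-weakly convex, and $1/\lambda$-smooth, and the minimizer is within $\lambda\gamma$ of $p$. Put
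\[
h=(\psi^\lambda+2r_0\|\cdot\|^2)/(2K^2).
\]
This function is $K^{-2}$-strongly convex and $\kappa_0$-smooth, with $\|\nabla h\|\le1$ on $\B$. Its infimal convolution with $\|\cdot\|$ is convex, $1$-Lipschitz, and $\kappa_0$-smooth, and equals $h$ on $\B$. We use that extension.

By (b), the minimization defining $\psi^\lambda$ separates in $x$ and $t$ near $x=X$. So $p_X=\E[\nabla_xh(X,t)\mid X,\sigma]$ depends on neither $t$ nor $\sigma$, and $\|p_X\|\le1$. Let a sample be a fresh copy of $h$ with probability $\frac12$, and the linear loss $-\ip{p_X}x$ otherwise. The objective is $\mu$-strongly convex on $\B$ with $\mu=1/(2K^2)$, and its $x$-gradient vanishes at $x=X$.

For $|t-\sigma s|<\sqrt2(1-\lambda)s$, the envelope of $\beta_\sigma$ equals $s^2-(t-\sigma s)^2/(2(1-\lambda))$. The point $t_\sigma=-\sigma s/(4r_0(1-\lambda)-1)$ lies in this range and makes the $t$-derivative of the objective vanish. Hence the minimizer is $p_\sigma=(X,t_\sigma)$. The map $p\mapsto\hat p$ fixes $p_\sigma$ and is $2/(2+\mu)$-Lipschitz, so
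\begin{equation}\label{far}
\|\nabla\phi(p)\|\ge\tfrac23\mu\|p-p_\sigma\|.
\end{equation}

Now change $\sigma$ from $+1$ to $-1$ in one session at a time. A session with the linear loss is unaffected. For any other session, generate all remaining samples from $X$ and independent randomness, and fix this randomness and the seed. The rest of the system is then a deterministic server holding $X$, and the output is a function of $X$ and the transcript. By (c), the laws of the output for the two signs, averaged over $X$, are within $\frac12$.

Consequently, for uniform $\sigma$, the last coordinate $t$ of the output satisfies $\sigma t\ge0$ with probability at least $\frac14$. In that event $\|x_{\rm out}-p_\sigma\|\ge s/(4r_0)$. By \eqref{far}, some $(X,\sigma)$ gives expected error at least $s^2/(576r_0^2K^4)$.
\end{proof}

The next lemma says that a worker cannot reveal a table entry whose address it cannot guess.

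\begin{lemma}\label{index}
Let the server's input $X$ and the worker's input $\mathcal T$ be independent given $D$. Let $(Y_a)_{a\in\mathcal C}$ be functions of $(\mathcal T,D)$ that are i.i.d.\ with a fixed law $\mu$ given $D$, and let $A\in\mathcal C$ be a function of $(X,D)$. Let $\pi$ be the transcript of a deterministic exchange of at most $\bar b$ bits. Then the law of $(X,D,\pi,Y_A)$ is within
\[
\sqrt{\bar b\,\guess(A\mid D,\pi)}
\]
of $\mathrm{law}(X,D,\pi)\otimes\mu$. Deleting a final worker reply from $\pi$ does not change the guessing probability.
\end{lemma}
\begin{proof}
The inputs that produce a given partial transcript form a product set. So $X$ and $\mathcal T$ remain independent given $D$ and any partial transcript, which proves the last claim.

Let $\tau_a$ be the distance from $\mu$ to the law of $Y_a$ given $(D,\pi)$. By independence and Pinsker's inequality,
\[
\E\sum_a\tau_a^2\le\sum_aI(Y_a;\pi\mid D)\le H(\pi\mid D)\le\bar b.
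\]
The distance in the statement equals $\E\sum_a\PP(A=a\mid D,\pi)\tau_a$. Apply the Cauchy--Schwarz inequality and $\sum_ap_a^2\le\max_ap_a$.
\end{proof}

Put $\theta=10^{-4}$. For $k\ge2$, fix a maximal $\theta$-separated subset $\mathcal C(k)$ of the unit sphere of $\R^k$. A cap of Euclidean radius $\theta$ has normalized area at most $\theta^{k-1}$, so $|\mathcal C(k)|\ge80^k$.

A \emph{decoy label} is a pair $(G,z)$, where $G$ is a uniformly random $k\times m$ matrix with orthonormal rows and $z$ is independent and uniform in $\B^k$. A \emph{label planted at $X$} has the same $G$ and
\[
z=GX-\Delta(A+\zeta),
\]
where $A\in\mathcal C(k)$ and $\zeta\in\frac\theta8\B^k$ are independent and uniform, and $0<\Delta\le\frac14$. We call $A$ the \emph{address}. It is determined by $(X,G,z)$. Given $X$, the density of a planted label relative to a decoy takes only the values
\begin{equation}\label{ratio}
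0\quad\text{and}\quad \Gamma^k/|\mathcal C(k)|,\qquad\text{where }\Gamma=8/(\theta\Delta).
\end{equation}

\begin{lemma}\label{project}
Let $X\in\frac12\B^m$ have a law that gives mass at most $(2^{R+4}\varrho)^m$ to every ball of radius $\varrho$. If $k(2R+11)\le m$ and $\Delta\le2^{-R-5}\sqrt{k/m}$, then a label planted at $X$ satisfies $\guess(A\mid G,z)\le3\cdot2^{-k}$.
\end{lemma}
\begin{proof}
We split the law into pieces. While the remaining measure $\nu$ has mass at least $2^{-k}$, choose a ball $B(y,\varrho)$ maximizing $\nu(B(y,\varrho))/\varrho^{2k}$, and remove the restriction of $\nu$ to it. The maximum exists because $\nu$ has bounded density and compact support. The unit ball shows that the maximum is at least $2^{-k}$. A radius below $2^{-R-5}$ gives a ratio below $2^{-m+2k(R+5)}\le2^{-k}$. Hence $\varrho\ge2^{-R-5}$, and the process terminates.

The final remainder contributes at most $2^{-k}$ to the guessing probability. Otherwise, reveal the piece and condition on it. By maximality, every ball of radius $a$ now has probability at most $(a/\varrho)^{2k}$. Two independent draws therefore satisfy $\E\|X-X'\|^{-k}\le2\varrho^{-k}$.

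For a fixed $v\ne0$, the density of $Gv$ is at most $(m/2\pi)^{k/2}\|v\|^{-k}$. So the density $p_G$ of $GX-\Delta\zeta$ given $G$ satisfies
\[
\E\int p_G^2\le2(m/2\pi)^{k/2}\varrho^{-k}.
\]
Also $\PP(\|Gv\|>3\sqrt{k/m}\,\|v\|)\le2^{-k}$ by \cite[Lemma 2.2]{dg}. Thus, except with probability $2^{-k}$, the point $z$ lies in the ball $B'$ of radius $5\varrho\sqrt{k/m}$ about $Gy$. With $M=|\mathcal C(k)|$, the probability that $z\in B'$ and the guess is correct is at most
\[
\frac1M\E\int_{B'}\max_ap_G(z+\Delta a)\,dz
\le\Big(\frac{\vol(B')}M\,\E\int p_G^2\Big)^{1/2}
\le\Big(\frac{2(5\sqrt e)^k}{80^k}\Big)^{1/2}\le2^{-k}.
\]
The first step bounds the maximum by the square root of the sum of squares and uses the Cauchy--Schwarz inequality.
\end{proof}

\begin{notation}
Let $K$ be $R$ times a sufficiently large integer depending only on $r$. Set
\[
k_j=\lfloor m/K^j\rfloor,\qquad \Delta=\delta K^{-r},\qquad \Delta'=\theta^2\Delta/4,\qquad s_1=K\kappa\Delta,\qquad s_{j+1}=\sqrt{\Delta's_j},
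\]
and $s=s_{r+1}$. Consider the tree whose level-$j$ nodes are the sequences $v\in\mathcal C(k_1)\times\dots\times\mathcal C(k_{j-1})$, for $1\le j\le r+1$. A node at level $j\le r$ carries a label $(G_v,z_v)$ of dimension $k_j$. A leaf carries a sign $\sigma_v$, and a decoy sign is uniform. Define $\psi_v(x,t)=\beta_{\sigma_v}(t)$ at the leaves. At level $j\le r$, with $w_v=G_vx-z_v$, define
\[
\psi_v=\max\Big\{0,\ \max_{a\in\mathcal C(k_j)}\big[\psi_{va}+s_j\ip a{w_v}\big]-\tfrac12\|w_v\|^2\Big\}.
\]
Let $\psi$ be the function at the root $v_1$.

Under the law $\PP_j$, for $0\le j\le r$, the vector $X$ is uniform on $\frac12\B^m$. For $i=1,\dots,j$, the label of $v_i$ is planted at $X$ with address $A_i$, and $v_{i+1}=v_iA_i$. All other labels of the tree $\mathcal T$ are independent decoys.
\end{notation}

Note that $s_j=\Delta'(s_1/\Delta')^{2^{1-j}}$, that $s_1/\Delta'\ge K\kappa$, and that $\log_2\Gamma=R+r\log_2K+O(1)$. The choice of $K$ and the hypothesis of Theorem \ref{T2}, with $C_r$ large, therefore ensure
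\begin{equation}\label{params}
1\ge s_1\ge\dots\ge s_r\ge4\Delta,\qquad K\ge4\log_2(2\Gamma),\qquad 2^{k_r/4}\ge\max\{4n,5\bar b\}.
\end{equation}
They also ensure the two numerical conditions of Lemma \ref{project} for every $k_j$. For a given $\sigma$, we draw $\psi$ from $\PP_r$ conditioned on $\sigma_{v_{r+1}}=\sigma$.

\begin{lemma}\label{geometry}
Conditions (a) and (b) of Lemma \ref{reduce} hold with $r_0=r$, $\kappa_0=\kappa$, and $\gamma=6rs_1$.
\end{lemma}
\begin{proof}
By \eqref{params}, $s_{j+1}^2\le s_j^2/2$. Induction from the leaves gives $0\le\psi_v\le s_{j+1}^2+s_j^2/2\le s_j^2$ at level $j$. Wherever $\psi_v>0$, we have $\|w_v\|\le3s_j$. So level $j$ adds at most $4s_j$ to the Lipschitz constant, which is at most $2s$ at a leaf. Since $\|G_v\|=1$, induction also shows that $\psi_v+\frac12t^2+\frac{r+1-j}2\|x\|^2$ is a maximum of convex functions. This proves (a).

Next, $2\lambda\gamma=12r\Delta/K\le\theta\Delta/8$. For $\|x-X\|\le\theta\Delta/8$, we have $w_{v_j}=\Delta(A_j+\zeta')$ with $\|\zeta'\|\le\theta/4$. For $a\ne A_j$,
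\[
s_j\ip{A_j-a}{w_{v_j}}\ge s_j\Delta\|A_j-a\|\Big(\frac{\|A_j-a\|}2-\frac\theta4\Big)\ge s_j\Delta'=s_{j+1}^2.
\]
All children take values in $[0,s_{j+1}^2]$, so $A_j$ attains the inner maximum. The resulting expression is positive because $s_j\ge4\Delta$. This proves (b), with $\chi=\sum_j\big(s_j\ip{A_j}{w_{v_j}}-\frac12\|w_{v_j}\|^2\big)$.
\end{proof}

\begin{lemma}\label{hide}
Condition (c) of Lemma \ref{reduce} holds for sessions with $r$ round trips, even if the worker holds the whole tree.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the first $j$ round trips. Let $D_j$ list the labels of $v_1,\dots,v_j$ and the addresses $A_1,\dots,A_j$, and let $Y^j$ be the label of $v_{j+1}$. Under $\PP_j$, let $\tau_j$ be the distance from the law of $(X,D_j,\pi_j,Y^j)$ to the law in which $Y^j$ is replaced by an independent decoy. Then $\tau_0=0$. We prove $\tau_j\le2^{-k_j/4}$ by induction.

\emph{The weights remain spread out.} Let $V$ consist of $D_{j-1}$, $\pi_{j-1}$, and the $j$-th server message. It is a function of $\mathcal T$ and the list $\Xi$ of the first $j-1$ addresses and the first $j$ server messages. This list takes at most $2^{Rd}\prod_{i<j}|\mathcal C(k_i)|$ values. By \eqref{ratio}, under $\PP_{j-1}$ the density of $(X,\mathcal T,\Xi)$ relative to $\PP_0$ times counting measure is at most $\prod_{i<j}\Gamma^{k_i}/|\mathcal C(k_i)|$.

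Consider the supremum of the conditional density of $X$ given $(\mathcal T,\Xi)$, relative to the uniform law. By the preceding two bounds and \eqref{params}, its expectation is at most
\[
2^{Rd}\prod_{i<j}\Gamma^{k_i}\le2^{(R+1)d}.
\]
By convexity, the same holds given only $V$. Hence, except with probability $2^{-d}$, the law of $X$ given $V$ assigns to every ball of radius $\varrho$ mass at most $2^{(R+2)d}(2\varrho)^m\le(2^{R+4}\varrho)^m$.

\emph{The next address is hard to guess.} The law $\PP_j$ is $\PP_{j-1}$ multiplied by the density \eqref{ratio}, which is a function of $(X,Y^{j-1})$. Thus the law of $(X,V,Y^{j-1})$ under $\PP_j$ is within $\Gamma^{k_j}\tau_{j-1}$ of the following law: draw $(X,V)$ from $\PP_{j-1}$, and then plant a fresh label at $X$. Lemma \ref{project} gives, under $\PP_j$,
\[
\guess(A_j\mid V,Y^{j-1})\le\Gamma^{k_j}\tau_{j-1}+2^{-d}+3\cdot2^{-k_j}\le5\cdot2^{-k_j}.
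\]
For $j\ge2$, the last step uses $k_{j-1}\ge Kk_j$ and \eqref{params}.

\emph{The next label stays hidden.} Under $\PP_j$, condition on $D=(D_{j-1},Y^{j-1})$. The remaining labels are independent decoys, independent of $X$, and $A_j$ is a function of $(X,D)$. Apply Lemma \ref{index} to the labels of the children of $v_j$, with transcript $\pi_j$. We obtain $\tau_j\le(5\bar b\,2^{-k_j})^{1/2}\le2^{-k_j/4}$, completing the induction.

Finally, $Y^r$ is the uniform sign at $v_{r+1}$. The laws of $(X,\pi_r)$ conditioned on its two values are within $2\tau_r\le1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemmas \ref{reduce}, \ref{geometry}, and \ref{hide}, the error is at least
\[
s_{r+1}^2/K^5\ge(\Delta')^2\kappa^{2^{1-r}}/K^5\ge R^{-C_r}\delta^2\kappa^{2^{1-r}}.\qedhere
\]
\end{proof}

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem \ref{T3}]
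Put $s=\delta/32$, and let $\mathcal C$ be a maximal $4s$-separated subset of $\frac12\B^m$. Comparing volumes gives $|\mathcal C|\ge2^{(R+2)m}\ge2^{(R+1)d}$. Let $X$ be uniform in $\mathcal C$, let $(\sigma_a)_{a\in\mathcal C}$ be independent uniform signs, and put
\[
\psi(x,t)=\max\Big\{0,\ \max_{a\in\mathcal C}\big[\beta_{\sigma_a}(t)+s^2-\tfrac12\|x-a\|^2\big]\Big\}.
\]
This function is $4s$-Lipschitz and $1$-weakly convex, and the term $a=X$ attains the maximum when $\|x-X\|\le s$. Conditioning on $\sigma_X=\sigma$ gives (a) and (b) of Lemma \ref{reduce}, with $r_0=\kappa_0=1$ and $K=10^3$.

Before this conditioning, the signs are independent of $X$. Together with at most $Rd$ server bits, they determine the transcript $\pi$. Hence $\guess(X\mid\pi)\le2^{Rd}/|\mathcal C|\le2^{-d}$, for any number of trips. By Lemma \ref{index}, the two laws in (c) are within $2(\bar b\,2^{-d})^{1/2}\le1/(2n)$. Lemma \ref{reduce} completes the proof.
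\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
For $L=\infty$, we have $\delta^2\kappa^{2^{1-r}}=2^{-R(2-2^{1-r})}$. For fixed $R$ and $r$, polynomial $n$ and $b$ satisfy the hypotheses of the lower bounds once $d$ is large. Taking logarithms in Theorems \ref{T1} and \ref{T2} gives the first formula. With $r=\lceil\log_2R\rceil$, the floor in Theorem \ref{T1} is at most $2^{-2R+O(\log^2R)}$. Together with Theorem \ref{T3}, this gives the second formula.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Fix $g^*\in\partial h(x)\subset\B$. Put $g_t=v_t-y_t\in\partial h(y_t)$ and $w_t=x-y_t$, so that $\|g_t-e_t-w_t\|\le\delta_x$. For every $z$,
\begin{align*}
h(x)+\ip{g_t}{z-x}-h(z)&\le h(x)-h(y_t)-\ip{g_t}{w_t}\le\ip{g^*-g_t}{w_t}\\
&\le\ip{g^*-e_t}{w_t}-\|w_t\|^2+\delta_x\|w_t\|\\
&\le\tfrac12\|g^*-e_t\|^2-\tfrac12\|g^*-e_{t+1}\|^2+\tfrac12\delta_x^2.
\end{align*}
Averaging over $t$ proves the claim.
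\end{proof}

\section{Conclusions}

We determined the error floor of weight quantization for memoryless workers, for every fixed number of round trips and up to a factor polynomial in the bit-width. With one round trip, no encoding improves the order of the floor given by rounded weights. Each further trip takes the square root of the smoothness constant, and for nonsmooth losses this halves the required bit-width in the limit.

These results are information-theoretic, and we report no experiments. Algorithm \ref{worker} is not computationally efficient and uploads $d\times d$ matrices, and the losses in our lower bounds have exponentially many pieces. It remains open what floor is attainable with fresh samples when the uplink also has only $O(d)$ bits.

\end{document}
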